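# Greedy Adaptive Critics Beyond LQR: Size Bounds for Deterministic Analytic Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence arguments for greedy adaptive critics in linear quadratic regulation (LQR) rest on the fact that the Bellman backup of a quadratic form is again a quadratic form. Much later theory assumes an approximate version: every backup is uniformly within $\varepsilon$ of the critic class. This paper bounds the size of a class that meets this assumption on a given nonlinear problem.

We treat deterministic regulators with $n$ state variables that are analytic near the set point and have a positive definite cost and a controllable, invertible linearization. We exclude those whose value functions all become quadratic in one system of local coordinates.

Suppose that the linearization also satisfies a generic spanning condition. Then every convex class that contains zero and meets the assumption has pseudo-dimension at least $c\,(\log(1/\varepsilon)/\log\log(1/\varepsilon))^n$ for small $\varepsilon$. A linear critic needs that many features even if they are designed for the problem. Examples show that the exponent $n$ cannot be raised.

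For classes that are only closed under scaling towards zero, such as networks with a linear output layer, the lower bound is $c\,(\log(1/\varepsilon))^{1/(2n+6)}$, without the spanning condition. Hence no such class of finite pseudo-dimension is exactly closed. When costs are bounded and discounted, there is such a class of pseudo-dimension $O(\log^2(1/\varepsilon))$. All constants depend on the problem.

## 1 Introduction

A greedy adaptive critic is trained towards targets computed from its own current estimate. It therefore has to represent all the targets that it meets, and not only the optimal value function. For LQR, quadratic forms do this exactly. Bradtke used this fact in Q-learning [Bradtke, 1993]. Landelius and Knutsson used it to relate four greedy critics to relaxed Riccati recursions, and presented their work as a step towards understanding harder continuous problems [Landelius and Knutsson, 1996].

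The property is now called *Bellman completeness*, and the amount by which it fails is the *inherent Bellman error*. It is a central assumption in the theory of fitted value iteration [Munos and Szepesvári, 2008, Chen and Jiang, 2019] and of exploration with linear features [Zanette et al., 2020, Wu et al., 2024, arXiv:2612.08768, 2026]. Exactly complete classes are known for LQR, for linear Markov decision processes [Jin et al., 2020] and for certain problems on cones [Pates and Rantzer, 2024].

This leaves a basic question. Given an ordinary nonlinear plant, such as a pendulum, could a small and well chosen critic be complete, or nearly so? Worst case bounds for dynamic programming [Chow and Tsitsiklis, 1989] do not answer it, since they range over many problems. Nor does the difficulty of approximating the optimal value function, since a single feature represents that function exactly.

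We prove lower bounds that hold for each individual problem in a broad class of deterministic regulators, whatever features or activation functions are chosen. To our knowledge, no bounds of this kind on the inherent Bellman error have been published.

Several ingredients have precedents. Expanding value functions at the set point goes back to [Al'brekht, 1961]. Algebraic obstructions to finite dimensional solution families are familiar from filtering [Brockett, 1981] and from nonlinear evolution equations [Galaktionov and Svirshchevskii, 2007]. Raising the rank of a map by appending steps is a standard device in accessibility theory [Jakubczyk and Sontag, 1990]. Measuring nonlinear approximation by pseudo-dimension follows [Maiorov and Ratsaby, 1999].

## 2 Preparing the ground

This section defines the problems and the critics, and then identifies the problems that must be excluded.

### 2.1 The task

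The state $x$ and the response $y$ lie in neighbourhoods $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ of the origin. The next state is $f(x,y)\in X$, the cost is $r(x,y)\ge0$, and the discount factor is $\gamma\in(0,1]$. The problem is called **regular** if the following hold.

1. The maps $f$ and $r$ are real analytic near the origin, and with $Q>0$ and $R>0$,
$$f=Ax+By+O(|(x,y)|^2),\qquad r=x^TQx+y^TRy+O(|(x,y)|^3).$$
2. The pair $(A,B)$ is controllable and $A$ is invertible.
3. The cost is bounded away from zero outside every neighbourhood of the origin.

Invertibility is automatic for a sampled continuous time plant. No smoothness is required away from the origin.

### 2.2 Dynamic programming with a critic

The greedy backup of a function $V$ is
$$TV(x)=\inf_y\{r(x,y)+\gamma V(f(x,y))\}.\tag{1}$$
The backup of an action dependent function $H$ is $r(x,y)+\gamma\inf_{y'}H(f(x,y),y')$. These are the targets of heuristic dynamic programming and of Q-learning respectively. Neither backup increases uniform distances.

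A **critic** is a set of real functions of one of these two types that contains the zero function. Zero is the initial value used in [Landelius and Knutsson, 1996]. A critic is

- **$\varepsilon$-complete** if the backup of every member is uniformly within $\varepsilon$ of some member;
- **star-shaped** if it is closed under multiplication by numbers in $[0,1]$;
- **convex** if it is closed under convex combinations.

We measure size by the **pseudo-dimension**. This is the largest number of points, each with a threshold, at which the members realize every pattern of being above or not above the thresholds. A critic that is linear in $d$ features has pseudo-dimension at most $d$. For the usual sigmoid and piecewise polynomial networks it is polynomial in the number of weights [Anthony and Bartlett, 1999].

Two families of functions will be used. For a *word* $\lambda\in[0,1]^N$, put
$$V_N=0,\qquad V_{t-1}=\lambda_tTV_t\quad(t=N,\dots,1),\qquad V^\lambda=V_0.\tag{2}$$
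These are finite horizon value functions with varying discounts. They form the set $\mathcal O_N$, and $\mathcal O=\bigcup_N\mathcal O_N$. The second family is
$$\mathcal C_0=\{0\},\qquad \mathcal C_{N+1}=\operatorname{conv}(\mathcal C_N\cup T\mathcal C_N).$$
The set $\mathcal C_N$ contains $\mathcal O_N$. It also contains the first $N$ iterates, starting from zero, of the relaxed recursion $V\leftarrow V+\alpha(TV-V)$ with $\alpha\in(0,1]$.

### 2.3 Quadratic problems in disguise

A change of coordinates can make an LQR problem look nonlinear. We call a regular problem **quadratic** if there is one analytic coordinate chart at the origin in which every member of $\mathcal O$ is a quadratic form.

We call the linearization **full** if the second order Taylor terms of the members of $\mathcal O$ span all quadratic forms. This depends only on $A,B,Q,R$ and $\gamma$. By lemma A.4, it is enough that the matrices $(A^T)^iQA^i$ span the symmetric matrices.

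That spanning condition fails only on a proper algebraic set of pairs $(A,Q)$. Indeed, a Vandermonde determinant shows that it holds when $Q$ has no zero entry and $A$ is diagonal with distinct products $A_{ii}A_{jj}$, $i\le j$.

If the linearization is full and $B$ has rank $m$, the quadratic problems are exactly those that become LQR problems under a local analytic change of state and response variables (proposition A.6).

## 3 The size of a complete critic

Table 1 collects the results for small $\varepsilon$. Formal statements and proofs are in appendix B. Throughout, $c$ and $C$ denote positive constants that depend only on the problem and may change between occurrences.

| Critic | Pseudo-dimension | Scope |
|---|---|---|
| Convex | at least $c\,(\log\frac1\varepsilon/\log\log\frac1\varepsilon)^n$ | regular, not quadratic, full |
| Convex | $C\log^n\frac1\varepsilon$ suffices | examples of such problems for every $n$ |
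| Star-shaped | at least $c\,(\log\frac1\varepsilon)^{1/(2n+6)}$ | regular, not quadratic |
| Star-shaped | $C\log^2\frac1\varepsilon$ suffices | bounded cost, $\gamma<1$ |

Table 1: The size of an $\varepsilon$-complete critic. The lower bounds hold for both types of critic.

### 3.1 Linear and convex critics

On a regular problem that is full and not quadratic, every $\varepsilon$-complete convex critic of pseudo-dimension at most $d$, where $d\ge2$, has
$$\varepsilon\ge\exp(-Cd^{1/n}\log d).\tag{3}$$
This covers any $d$ features whose weights range over a convex set containing zero. Up to the factor $\log d$ in the exponent, it is the rate at which polynomials approximate general analytic functions of $n$ variables.

The cause is the minimization in eq. 1. Its second variation multiplies gradients, so perturbations of degrees $i$ and $j$ create one of degree $i+j-2$. Degree two reproduces itself, which is the LQR case. A single higher degree direction, however, is spread over all directions of that degree. Its excess over two can then be doubled at each backup. After $O(\log k)$ backups the critic must follow at least $ck^n$ independent directions, each with amplitude at least $\exp(-Ck\log k)$. Theorem B.1 makes this precise.

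### 3.2 Networks and other nonlinear critics

A fixed network with a linear output layer is star-shaped, but it need not contain averages of its members. Only the functions in eq. 2 are then available to the argument. They are enough to show that, on every regular problem that is not quadratic,
$$\varepsilon\ge\exp(-Cd^{2n+6}).\tag{4}$$
This is theorem B.2. In particular, exact completeness of any star-shaped critic of finite pseudo-dimension forces a regular problem to be quadratic.

By theorem B.3, the stronger bound in eq. 3 does need convexity when $n\ge3$ and costs are bounded and discounted.

### 3.3 Two examples

Consider the discretized inverted pendulum with $0<h<1$,
$$f(x,y)=(x_1+hx_2,\ x_2+h\sin x_1+hy),\qquad r=|x|^2+y^2.$$
We use lemma A.4 and its notation. Here $T0=|x|^2$, and $\Gamma_0(T0,T0)$ is a nonzero multiple of $x_2^2$. Hence $\mathcal V_4$ contains $x_1^2$, $x_2^2$ and $M(x_1^2)=(x_1+hx_2)^2$, and so all quadratic forms. It also contains the Taylor polynomial of
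$$M(x_2^2)-(x_2+hx_1)^2=-\tfrac h3x_1^3(x_2+hx_1)+O(|x|^6).$$
The problem is therefore full and not quadratic. A linear critic needs at least $(\log(1/\varepsilon))^{2-o(1)}$ features, however the plant is saturated away from the origin.

As a second example, take a regular problem with a linear plant and cost $q(x)+y^TRy$. It is quadratic only if $q$ is a quadratic form near the origin (proposition A.6).

## 4 Conclusions

For regular problems, exact closure of a star-shaped critic of finite pseudo-dimension is confined to the quadratic case. Outside that case, and with a full linearization, approximate closure costs a linear critic at least $(\log(1/\varepsilon))^{n-o(1)}$ features. The choice of features cannot remove the state dimension from this exponent. A nonconvex critic can remove it when costs are bounded and discounted, although our construction requires knowledge of the problem.

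The bounds concern uniform errors in deterministic problems. They do not say that learning must fail without completeness. The best exponent for star-shaped critics remains open.

Invertibility of $A$ cannot simply be dropped. For $f=(x_2,y)$ and $r=x_1^2+x_2^2+x_2^4+y^2$, the nonnegative combinations of $x_1^2$, $x_2^2$ and $x_2^4$ form an exactly complete critic. Yet the span of $\mathcal O$ contains $x_1^2+x_2^4$, which is not a quadratic form in any chart.

## A Backups near the set point

Write $[W]_k$ for the Taylor polynomial of $W$ of degree $k$. Let $\mathcal P_k$ be the space of polynomials with terms of degrees $2,\dots,k$, with the Euclidean norm of the coefficients. We use the standard fact that, for polynomials of degree at most $k$, this norm and the supremum over a fixed real or complex ball agree up to factors $C^k$.

### A.1 Derivatives of the backup

Let $V=x^TKx+O(|x|^3)$ be analytic with $K\ge0$. We call $K$ the matrix of $V$. By the implicit function theorem, $r+\gamma V\circ f$ has an analytic critical point $y=g_V(x)$ near the origin. In local calculations $TV$ denotes the critical value. Lemma A.1 shows that this agrees with eq. 1 for $V\in\mathcal C_N$.

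Put
$$F_V(x)=f(x,g_V(x)),\qquad S_V=f_y\,[\partial_y^2(r+\gamma V\circ f)]^{-1}f_y^T,$$
where $S_V$ is evaluated at $(x,g_V(x))$. The linear parts $L(K)$ of $g_V$ and $D(K)$ of $F_V$, and the value $S(K)=S_V(0)$, are
$$\begin{aligned}
L(K)&=-\gamma(R+\gamma B^TKB)^{-1}B^TKA,\\
D(K)&=A+BL(K)=(I+\gamma BR^{-1}B^TK)^{-1}A,\\
S(K)&=\tfrac12B(R+\gamma B^TKB)^{-1}B^T.
\end{aligned}$$
In particular $F_V$ is locally invertible.

The matrix of $TV$ is $\operatorname{Ric}(K)=Q+L^TRL+\gamma D^TKD$. The map $\operatorname{Ric}$ preserves the semidefinite order and has a fixed point $K^*\ge0$ [Lancaster and Rodman, 1995]. It therefore preserves the compact convex set $\mathcal K=\{0\le K\le K^*\}$.

Differentiating the critical value and the critical point equation gives
$$\partial_\tau T(V+\tau W)|_{0}=\gamma W\circ F_V,\qquad \partial_\tau F_{V+\tau W}|_{0}=-\gamma S_V(\nabla W\circ F_V).\tag{5}$$
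Consequently
$$d^2T_V[W,W']=-\gamma^2(\nabla W\circ F_V)^TS_V(\nabla W'\circ F_V).\tag{6}$$

For a word $\lambda$ of length $N$, with $V_t$ as in eq. 2, define
$$\Phi_0=\mathrm{id},\qquad\Phi_t=F_{V_t}\circ\Phi_{t-1},\qquad Z_t^\lambda=(TV_t)\circ\Phi_{t-1},\qquad M_\lambda W=W\circ\Phi_N.$$
After truncation, $M_\lambda$ is an invertible operator on $\mathcal P_k$. Note that $Z_1^\lambda\in\mathcal O$ and $V^\lambda=\lambda_1Z_1^\lambda$. By eq. 5,
$$\partial V^\lambda/\partial\lambda_t=\gamma^{t-1}\lambda_1\cdots\lambda_{t-1}Z_t^\lambda.\tag{7}$$

Join two words by $\lambda*\mu=(\lambda_1,\dots,\lambda_N,0,\mu_2,\mu_3,\dots)$. The zero makes $V_N$ vanish, and the later $V_t$ are those of $\mu$. Hence
$$M_{\lambda*\mu}=M_\lambda M_\mu,\qquad Z_t^{\lambda*\mu}=Z_t^\lambda\quad(t\le N),\qquad Z_{N+t}^{\lambda*\mu}=M_\lambda Z_t^\mu.\tag{8}$$

### A.2 Uniform estimates

**Lemma A.1** *For a regular problem there is $c\in(0,1)$ such that the following hold for all $N\ge1$.*

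*(a) On the real ball $|x|\le c^N$, each $V\in\mathcal C_N$ is given by the local calculation. It extends holomorphically to the complex ball of that radius, where it is bounded by one.*

*(b) The functions $V^\lambda$ and $Z_t^\lambda$ and the maps $\Phi_t^{\pm1}$ are jointly holomorphic in $(z,\lambda)$, and bounded by one, for $|z|\le c^N$ and complex $\lambda$ within $c^N$ of $[0,1]^N$ in each entry.*

**Proof.** Fix a complex neighbourhood of $\mathcal K$ on which $(R+\gamma B^TKB)^{-1}$ and $D(K)^{\pm1}$ are bounded and $\operatorname{Ric}$ is Lipschitz. Say that $V$ has radius $\rho\le1$ if it is holomorphic for $|z|\le\rho$, its matrix $K$ is in this neighbourhood, and
$$|V(z)-z^TKz|\le|z|^3/\rho.$$

Let $\delta=\eta\rho$, and replace $f,r,V$ by $\delta^{-1}f(\delta\,\cdot)$, $\delta^{-2}r(\delta\,\cdot)$ and $\delta^{-2}V(\delta\,\cdot)$. On any fixed ball these differ from the LQR data by $O(\eta)$, together with their first two derivatives, uniformly in $K$ and $\rho$. For a small constant $\eta$, the contraction principle gives a holomorphic critical point $L(K)z+O(\eta)$ for $|z|\le1$. It depends holomorphically on any parameters.

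The critical value is within one of $z^T\operatorname{Ric}(K)z$. By the Schwarz lemma the difference is at most $|z|^3$. Undoing the scaling shows that $TV$ satisfies the displayed estimate with $\rho$ replaced by $\eta\rho$. The scaled closed loop map is $D(K)z+O(\eta)$, so $F_V^{\pm1}$ are holomorphic and bounded by $C|z|$ on a ball of radius $c\rho$.

Suppose now that $V$ is also a nonnegative function on $X$, and let $x$ be real with $|x|\le\delta$. The response $y=0$ gives a value at most $C\delta^2$ in eq. 1. Regularity gives $r\ge c\min(|y|^2,1)$, so the infimum may be restricted to $|y|\le C\delta$. These constants do not depend on $\eta$. For small $\eta$ the objective is strictly convex on that set, and the critical point is the minimizer.

Convex combinations preserve the radius and keep the matrices in $\mathcal K$. Induction on $N$ proves (a).

For (b), the Lipschitz bound keeps all $N$ matrices in the chosen neighbourhood if $c$ is small. Multiplication by $|\lambda_t|\le2$ at worst halves the radius. Each $F_{V_t}^{\pm1}$ enlarges $|z|$ by at most a constant factor, so a further decrease of $c$ covers the compositions. $\square$

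Cauchy's estimates now bound $[V]_k$ for $V\in\mathcal C_N$ by $C^{kN}$. The same bound holds for $[Z_t^\lambda]_k$, for $M_\lambda^{\pm1}$ on $\mathcal P_k$, and for their first two derivatives in $\lambda$.

### A.3 From Taylor coefficients to pseudo-dimension

**Lemma A.2** *Let $h_1,\dots,h_e$ be holomorphic for $|z|\le\rho\le1$ and real at real points. Let $\sigma\le1\le\Lambda$. Suppose that for every real unit vector $b$, the function $h=\sum b_ih_i$ satisfies $|h|\le\Lambda$ and $\|[h]_k\|\ge\sigma$. Then the ball contains real points $x_1,\dots,x_e$ with*
$$\|(h_i(x_j))^{-1}\|\le e\,\big(\Lambda(C/\rho)^k/\sigma\big)^{C}.$$

**Proof.** Let $\eta$ be the supremum of $|h|$ on the real ball. For a real unit vector $v$, the function $\zeta\mapsto h(\rho\zeta v)$ is bounded by $\Lambda$ on the unit disc and by $\eta$ on $[-1,1]$. The two constants theorem, applied to both half discs, bounds it by $\Lambda(\eta/\Lambda)^\theta$ for $|\zeta|\le\frac12$, with an absolute constant $\theta>0$.

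Cauchy's estimate then bounds each homogeneous part of $h$ on the real sphere. This gives
$$\sigma\le(C/\rho)^k\Lambda(\eta/\Lambda)^\theta.$$
Choose the points to maximize $|\det(h_i(x_j))|$. Cramer's rule gives $\eta\le\sum_j|h(x_j)|$, and the two inequalities prove the claim. $\square$

**Lemma A.3** *Suppose that the values of the members of $\mathcal O_N$ at $d+1$ points of the ball $|x|\le c$ fill a cube of half side $\beta$. Then every $\varepsilon$-complete star-shaped critic of pseudo-dimension at most $d$ has $\varepsilon\ge\gamma\beta/(N+1)$. The same holds for $\mathcal C_N$ and convex critics.*

**Proof.** Scaling towards zero and averaging do not increase errors, and each backup adds at most $\varepsilon$. A critic of state values therefore approximates each function in question within $N\varepsilon$.

For the other type, put $H_V=r+\gamma V\circ f$. This is affine in $V$. The backup of zero is $H_0$, and the backup of $\lambda H_V$ is $H_{\lambda TV}$ for $\lambda\in[0,1]$. The same induction approximates each $H_V$ within $(N+1)\varepsilon$. Since $A$ is invertible, the given points have the form $f(x',0)$ if $c$ is small. At the points $(x',0)$ the values of $H_V$ fill a cube of half side $\gamma\beta$.

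If $(N+1)\varepsilon<\gamma\beta$, place the thresholds at the centre of the cube. The approximations to its corners realize all $2^{d+1}$ patterns, which is a contradiction. $\square$

### A.4 The span of the value functions

Let $\mathcal V$ be the linear span of the germs at the origin of the members of $\mathcal O$, and let $\mathcal V_k=[\mathcal V]_k$. Write $F=F_0$ and $MW=W\circ F$, so that $M$ is the operator of a word of length one. Define
$$\Gamma_0(W,W')=\nabla W^T(S_0\circ F^{-1})\nabla W',\qquad \Gamma(W,W')=\sum_{i=0}^{n-1}M^{-i}\Gamma_0(M^iW,M^iW').$$
Both products are well defined on $\mathcal P_k$ after truncation.

By the chain rule, $\Gamma(W,W')=\nabla W^TG\nabla W'$ for an analytic symmetric matrix $G(x)$. Controllability gives
$$G(0)=\tfrac12\sum_{i<n}A^iBR^{-1}B^T(A^T)^i>0.$$
When working with $\Gamma$, we choose linear coordinates in which $G(0)=I$.

**Lemma A.4** *The space $\mathcal V_k$ is invariant under all $M_\lambda^{\pm1}$ and closed under $\Gamma_0$ and $\Gamma$. For some $N$, the set $[\mathcal O_N]_k$ contains a nonempty open subset of $\mathcal V_k$.*

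**Proof.** Equation 7 gives $[Z_t^\lambda]_k\in\mathcal V_k$ for $\lambda$ in the open cube, and by continuity for all words. The functions $Z_1^\mu$ span $\mathcal V$, so eq. 8 gives $M_\lambda\mathcal V_k\subset\mathcal V_k$. Equality follows from injectivity.

For $V=Z_1^\mu$, consider the word $\nu(\tau)=(1,\tau,\mu_2,\mu_3,\dots)$. Then $M_{\nu(\tau)}M_\mu^{-1}W=W\circ F_{\tau V}$, and eq. 5 yields
$$\Gamma_0(V,\cdot)=-\gamma^{-1}M^{-1}\big(\partial_\tau M_{\nu(\tau)}|_{0}\big)M_\mu^{-1}.\tag{9}$$
This proves closure under $\Gamma_0$, and hence under $\Gamma$.

Finally, choose words $\mu^1,\mu^2,\dots$ in turn so that the vectors $[M_{\mu^1}\cdots M_{\mu^{j-1}}Z_1^{\mu^j}]_k$ form a basis of $\mathcal V_k$. This is possible because each product of operators is invertible on $\mathcal V_k$. By eq. 8, these vectors are among the $[Z_t]_k$ of the joined word. They remain independent when that word is moved slightly into the open cube. Equation 7 and the inverse function theorem finish the proof. $\square$

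Let $\mathcal L_j$ be the space of homogeneous polynomials $p$ of degree $j$ such that some member of $\mathcal V$ equals $p+O(|x|^{j+1})$. Closure under $\Gamma$ gives
$$p\in\mathcal L_i,\ q\in\mathcal L_j\quad\Longrightarrow\quad\nabla p\cdot\nabla q\in\mathcal L_{i+j-2}.\tag{10}$$

**Lemma A.5** *A regular problem is quadratic if and only if $\mathcal L_j=0$ for all $j\ge3$. If the linearization is full, each nonzero $\mathcal L_j$ contains all homogeneous polynomials of degree $j$.*

**Proof.** A nonzero quadratic form cannot vanish to third order in any chart. This proves one direction.

Conversely, let $\mathcal L_j=0$ for all $j\ge3$. By analyticity, a member of $\mathcal V$ is then determined by its Hessian at the origin. Lemma A.4, applied for every $k$, shows that $\mathcal V$ itself is closed under $\Gamma$.

Its Hessians are therefore closed under $(P,P')\mapsto PP'+P'P$. They include the positive definite Hessian of $T0$, hence its powers, and hence $I$ by the Cayley–Hamilton theorem. Let $E\in\mathcal V$ have Hessian $I$. Comparing Hessians gives
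$$\Gamma(E,W)=2W\qquad(W\in\mathcal V).\tag{11}$$

Poincaré's linearization theorem states, in particular, that an analytic vector field $x+O(|x|^2)$ becomes the radial field $\xi$ in an analytic chart $\xi=x+O(|x|^2)$ [Arnold, 1988]. Apply it to $G\nabla E$. Equation 11 becomes $\xi\cdot\nabla_\xi W=2W$, so every $W\in\mathcal V$ is a quadratic form in $\xi$.

In the full case, eq. 10 makes $\mathcal L_j$ invariant under all the operators $x_a\partial_b+x_b\partial_a$. Those with $a=b$ separate the monomials, so $\mathcal L_j$ is spanned by monomials. The others allow a factor $x_b$ of such a monomial to be replaced by $x_a$. One monomial therefore gives all of them. $\square$

**Proposition A.6** *Let the problem be regular.*

*(a) Suppose that the linearization is full and $B$ has rank $m$. Then the problem is quadratic if and only if a local analytic change of variables $(x,y)\mapsto(\xi(x),v(x,y))$, fixing the origin, makes $f$ linear and $r$ a quadratic form.*

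*(b) If $f=Ax+By$ and $r=q(x)+y^TRy$, the problem is quadratic only if $q$ is a quadratic form near the origin.*

**Proof.** In (a), the change of variables clearly makes the problem quadratic. For the converse, use the chart $\xi$, normalized to have derivative $I$, as the state $x$. Take $v=B^+(f-Ax)$ as the response, where $B^+$ is a left inverse of $B$. Then $f=Ax+Bv+\varphi(x,v)$ with $B^+\varphi=0$.

By lemma A.4, $\mathcal O$ contains the germ $V=x^TKx$ for all $K$ in an open set, and $TV=x^T\operatorname{Ric}(K)x$ for these $K$. Differentiating in $K$ and using eq. 5 gives $W(F_V(x))=W(D(K)x)$ for every quadratic form $W$. Thus $F_V(x)=\pm D(K)x$, and the linear part fixes the sign.

It follows that the greedy response is $v=L(K)x$. It also follows that $\varphi$ and $r-x^TQx-v^TRv$ vanish on each subspace $v=L(K)x$, and so do their homogeneous Taylor terms. The derivative of $L(K)x$ in a symmetric direction $P$ is
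$$-\gamma(R+\gamma B^TKB)^{-1}B^TPD(K)x,$$
which covers $\mathbb R^m$ when $x\ne0$. The union of the subspaces therefore has interior points, so all those Taylor terms are zero.

In (b), $G$ is constant, and eq. 11 gives $|\nabla E|^2=2E$. If $p$ were the lowest nonzero term of $E-|x|^2/2$, of degree $j\ge3$, we would get $2jp=2p$. So $E=|x|^2/2$. Equation 11 with $W=T0=q$ now reads $x\cdot\nabla q=2q$. $\square$

## B Proofs of the size bounds

### B.1 Lower bound. Convex critics

**Theorem B.1** *Assume that the problem is regular and not quadratic, and that its linearization is full. There is a constant $C$ such that, for all $d\ge2$, every $\varepsilon$-complete convex critic of either type with pseudo-dimension at most $d$ has $\varepsilon\ge\exp(-Cd^{1/n}\log d)$.*

By lemma A.5 there is $s\ge1$ such that $\mathcal L_{s+2}$ contains all homogeneous polynomials of its degree. The same holds for $\mathcal L_{2s+2}$, which is nonzero by eq. 10 with $p=q=x_1^{s+2}$. Put
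$$I_t=\{2+ls:\ l\in\mathbb Z,\ 2^t\le l\le2^{t+1}\}.$$

**Lemma B.1** *There are $N_0$ and $C$ with the following property. Let $t\ge0$ and $j\in I_t$, and let $h$ be homogeneous of degree $j$ with $\|h\|\le\exp(-C(t+1)2^t)$. Then two members of $\mathcal C_{N_0+t}$ have difference $h+O(|x|^{j+1})$.*

**Proof.** By lemma A.4, choose $N_0$ so that $[\mathcal O_{N_0}]_{2s+2}$ contains a ball in $\mathcal V_{2s+2}$. Let $K_0$ be the matrix of its centre, and let $K_{t+1}=\operatorname{Ric}(K_t)$.

Let $\mathcal A_{t,j}$ be the set of $h$ obtained as in the statement from two functions that both have matrix $K_t$. This set is convex and symmetric. We find numbers $a_t$ such that it contains the ball of radius $a_t$ for all $j\in I_t$. The choices of $s$ and $N_0$ provide $a_0>0$.

Take $i,j\in I_t$. Let the pair $V^\pm$ give $p\in\mathcal A_{t,i}$, and let the pair $W^\pm$ give $q\in\mathcal A_{t,j}$. Form the four averages $U^{\pm\pm}=(V^\pm+W^\pm)/2$, with independent signs. The two functions
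$$\tfrac12(TU^{+-}+TU^{-+}),\qquad\tfrac12(TU^{++}+TU^{--})$$
lie in $\mathcal C_{N_0+t+1}$ and have matrix $K_{t+1}$. Their difference is
$$-\tfrac18\int_0^1\!\!\int_0^1d^2T_{U(u,v)}[V^+-V^-,\,W^+-W^-]\,du\,dv,$$
where $U(u,v)$ ranges over the parallelogram with corners $U^{\pm\pm}$. Every $U(u,v)$ has matrix $K_t$. Equation 6 therefore shows that the difference has no terms of degree below $i+j-2$, and that
$$\tfrac{\gamma^2}{8}\big(\nabla p^TS(K_t)\nabla q\big)(D(K_t)x)\in\mathcal A_{t+1,\,i+j-2}.\tag{12}$$

Fix a closed ball $\Omega\subset\mathbb R^n$ on which $B^T\ell\ne0$. Then $\ell^TS(K)\ell\ge c$ for $\ell\in\Omega$ and $K\in\mathcal K$. Every $j'\in I_{t+1}$ equals $i+j-2$ for some $i,j\in I_t$. Inserting $p=a_tc^i(\ell^Tx)^i$ and $q=a_tc^j(\ell^Tx)^j$ in eq. 12 gives
$$\pm c^{j'}a_t^2(\ell^TD(K_t)x)^{j'}\in\mathcal A_{t+1,j'}\qquad(\ell\in\Omega).$$

The symmetric convex hull of the powers $(\ell^Tx)^{j'}$, $\ell\in\Omega$, contains a ball of radius $c^{j'}$ about zero. To see this, let a linear functional $\phi$ be bounded by one on these powers. The polynomial
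$$\ell\mapsto\sum_{|\alpha|=j'}\binom{j'}{\alpha}\phi(x^\alpha)\ell^\alpha$$
is bounded by one on $\Omega$. Hence $\|\phi\|\le C^{j'}$, and the claim follows by duality.

Substituting $D(K_t)^{\pm1}x$ for $x$ changes norms by at most a factor $C^{j'}$. We may therefore take $a_{t+1}=\exp(-C2^t)a_t^2$. The numbers $2^{-t}\log(1/a_t)$ then increase by a constant at each step, which proves the lemma. $\square$

**Proof of Theorem B.1** Let $J$ be the number of monomials with degree in $I_t$, and let $k=\max I_t$. Then $J\ge ck^n$. Choose the least $t$ with $J>2d$. This gives $k\le Cd^{1/n}$ and $N:=N_0+t\le C\log k$.

For each of these monomials $x^\alpha$, lemma B.1 gives $V_\alpha^\pm\in\mathcal C_N$ with
$$W_\alpha:=V_\alpha^+-V_\alpha^-=ax^\alpha+O(|x|^{|\alpha|+1}),\qquad a=\exp(-Ck\log k).$$
Consider the $J\times J$ matrix of coefficients of the $W_\alpha$ on these monomials. When ordered by degree it is triangular, with determinant $a^J$. By lemma A.1 its norm is at most $\Lambda=\exp(Ck\log k)$.

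We have no control of the higher terms beyond this bound, but the determinant controls half of the singular values. Let $\sigma$ be the $(d+1)$st largest of them. Then $a^J\le\Lambda^d\sigma^{J-d}$. Since $d<J/2$, it follows that $\sigma\ge a^2/\Lambda$.

Use the first $d+1$ right singular vectors as coefficients of combinations $h_1,\dots,h_{d+1}$ of the $W_\alpha$. For a unit vector $b$, the function $\sum b_ih_i$ has a Taylor polynomial of norm at least $a^2/\Lambda$. It is bounded by $2J$ on the complex ball of radius $c^N$. Lemma A.2 gives $d+1$ real points in that ball with
$$\|(h_i(x_j))^{-1}\|\le\exp(Ck\log k).$$

Let $\bar V$ be the average of all the $V_\alpha^\pm$. By convexity, $\mathcal C_N$ contains $\bar V+\sum u_\alpha W_\alpha$ whenever all $|u_\alpha|\le1/(2J)$. In particular it contains $\bar V+\sum b_ih_i$ for $|b|\le1/(2J)$. The values of these functions at the chosen points fill a cube of half side $\exp(-Ck\log k)$. Lemma A.3 and $k\le Cd^{1/n}$ complete the proof. $\square$

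### B.2 Lower bound. Star-shaped critics

**Theorem B.2** *Assume that the problem is regular and not quadratic. There is a constant $C$ such that, for all $d\ge1$, every $\varepsilon$-complete star-shaped critic of either type with pseudo-dimension at most $d$ has $\varepsilon\ge\exp(-Cd^{2n+6})$.*

By lemma A.5, fix $P\in\mathcal V$ whose lowest nonzero term $p$ has degree $s+2\ge3$. Put $k=(d+1)s+2$. Vectors, norms and distances below refer to $\mathcal P_k$, whose dimension is at most $Ck^n$.

**Lemma B.2** *For every subspace $\mathcal E\subset\mathcal P_k$ of dimension at most $d$, there are a word $\nu$ of length at most $Ck^{n+1}$ and an index $t$ such that*
$$\operatorname{dist}([Z_t^\nu]_k,\mathcal E)\ge\exp(-Ck^{n+3}).$$

**Proof.** By lemma A.4, choose $P_i\in\mathcal V$ with $[P_i]_{s+2}=[M^iP]_{s+2}$ for $0\le i<n$. These choices do not depend on $k$. Define
$$\Theta W=\sum_{i<n}M^{-i}\Gamma_0(P_i,M^iW).$$
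Then $\|\Theta\|\le C^k$. If $W=q+O(|x|^{j+1})$ with $q$ homogeneous of degree $j$, then
$$\Theta W=\nabla p\cdot\nabla q+O(|x|^{j+s+1}).$$

Let $v$ maximize $|p|$ on the unit sphere. There $\nabla p(v)=(s+2)p(v)v$, so
$$(\nabla p\cdot\nabla q)(v)=(s+2)j\,p(v)q(v).$$
It follows that $\Theta^lP$, for $0\le l\le d$, has a lowest term of degree $(l+1)s+2$ and norm at least $c^k$. These $d+1$ vectors have norms at most $C^{k^2}$ and span a volume of at least $c^{k(d+1)}$. Their least singular value is therefore at least $\exp(-Ck^3)$.

We now express them through words. Each $P_i$ is a fixed finite combination of functions $Z_1^\mu$, so eq. 9 applies. Replace the derivatives in eq. 9 by difference quotients with step $\tau$. This gives an operator $\tilde\Theta$ with $\|\tilde\Theta-\Theta\|\le\tau C^k$. Take $\tau=\exp(-C'k^3)$ with $C'$ large. The vectors $\tilde\Theta^lP$ then still have least singular value at least $\exp(-Ck^3)$. Some combination of them with a unit coefficient vector is orthogonal to $\mathcal E$. Hence one of them has distance at least $\exp(-Ck^3)$ from $\mathcal E$.

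The inverses in $\tilde\Theta$ belong to finitely many fixed words $\mu$, and $\|M_\mu^{-1}\|\le C^k$. By the Cayley–Hamilton theorem, $M_\mu^{-1}$ is a polynomial in $M_\mu$ of degree less than $\dim\mathcal P_k$. The absolute values of its coefficients sum to at most $(1+C^k)^{\dim\mathcal P_k}$.

Using eq. 8, each $\tilde\Theta^lP$ is thus a combination of vectors $[Z_t^\nu]_k$ with words of length at most $Ck^{n+1}$. The absolute values of the coefficients sum to at most
$$C\big(\tau^{-1}\exp(Ck^{n+1})\big)^k\le\exp(Ck^{n+3}).$$
One of these vectors has the stated distance from $\mathcal E$. $\square$

**Proof of Theorem B.2** We build a word $\omega$ in $d+1$ stages and select one of its vectors $[Z_t^\omega]_k$ at each stage. The first stage is lemma B.2 with $\mathcal E=0$.

At a later stage, let $\mathcal E$ be the span of the vectors already selected. Apply the lemma to $M_\omega^{-1}\mathcal E$, select the vector $M_\omega[Z_t^\nu]_k$, and replace $\omega$ by $\omega*\nu$. By eq. 8, the new vector and all the earlier ones belong to the new word.

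The length never exceeds $Ck^{n+2}$. Lemma A.1 therefore bounds $\|M_\omega^{-1}\|$ and the norms of the selected vectors by $\exp(Ck^{n+3})$. Each selected vector then has distance at least $\exp(-Ck^{n+3})$ from the span of the earlier ones. Comparing their volume with their norms shows that their least singular value is at least $\exp(-Ck^{n+4})$.

Let $N$ be the final length and $t_1,\dots,t_{d+1}$ the selected indices. Move $\omega$ to the nearest point $\lambda$ of $[\tau,1-\tau]^N$, where now $\tau=\exp(-C'k^{n+4})$. For large $C'$, the derivative bounds following lemma A.1 show that this at worst halves the lower bound on the singular values. The scalar factors in eq. 7 are now at least
$$(\gamma\tau)^N\ge\exp(-Ck^{2n+6}).$$

Apply lemma A.2 to the functions $\partial V^\lambda/\partial\lambda_{t_i}$, which are bounded by $C^N$ on the complex ball of radius $c^N$. It gives points $x_1,\dots,x_{d+1}$ such that the map
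$$(\lambda_{t_1},\dots,\lambda_{t_{d+1}})\mapsto(V^\lambda(x_1),\dots,V^\lambda(x_{d+1}))$$
has, at $\lambda$, an inverse Jacobian of norm at most $\Lambda=\exp(Ck^{2n+6})$.

After enlarging $C$, lemma A.1 bounds the second derivative of this map by $\Lambda$, and $1/(2\Lambda^2)\le\tau$. The contraction proof of the inverse function theorem, on the ball of radius $1/(2\Lambda^2)$, shows that the image contains a ball of radius $1/(4\Lambda^3)$. Lemma A.3 and $k\le Cd$ complete the proof. $\square$

### B.3 Upper bounds

**Theorem B.3** *Let $0<\varepsilon\le\frac12$.*

*(a) For every $n$ and $\gamma$ there is a regular problem, independent of $\varepsilon$, that has bounded cost, is full and not quadratic, and has an $\varepsilon$-complete convex critic of state values with at most $C\log^n(1/\varepsilon)$ features.*

*(b) Every problem with bounded cost and $\gamma<1$ has an $\varepsilon$-complete star-shaped critic of state values with pseudo-dimension at most $C\log^2(1/\varepsilon)$.*

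**Proof.** (a) Let $X$ and $Y$ be the balls of radii $1$ and $\frac12$ in $\mathbb R^n$. Put
$$f=Ax+y,\qquad r=q(x)+|y|^2,\qquad q=x^TQx+\kappa x_1^3.$$
Let $A$ be diagonal, with the reciprocals of distinct primes at least five as entries. Choose $Q>0$ without zero entries and $\kappa>0$ so that $q\ge c|x|^2$ on $X$ and $\|\nabla^2q\|\le\frac14$ on the complex ball $|z|<4$. The problem is regular. It is full by section 2.3, and it is not quadratic by proposition A.6.

Let $\mathcal B$ be the convex set of functions that are holomorphic on $|z|<2$, real at real points, of size $O(|z|^2)$ at the origin, and satisfy $\|\nabla^2V\|\le1$. For $V\in\mathcal B$ and $|z|<4$, the map
$$y\mapsto-\tfrac\gamma2\nabla V(Az+y)$$
is a contraction of the closed complex unit ball. Its fixed point satisfies $|y|\le|Az|$. For real $z\in X$ it lies in $Y$ and is the minimizer in eq. 1, by strict convexity.

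Hence $TV$ extends holomorphically to $|z|<4$. With $P=\gamma\nabla^2V(Az+y)$,
$$\nabla^2TV=\nabla^2q+A^TP(I+P/2)^{-1}A,\qquad\|\nabla^2TV\|\le\tfrac14+\tfrac2{25}<\tfrac12.$$
The part of degree $i$ of this Hessian has norm at most $\frac12(|z|/4)^i$. Summing over $i$ shows that $[TV]_k\in\mathcal B$ and that $|TV-[TV]_k|\le4^{1-k}$ on $X$. The critic $\mathcal B\cap\mathcal P_k$ is therefore $4^{1-k}$-complete, and it has at most $(k+1)^n$ features.

(b) All members of $\mathcal O$ are bounded by $\Lambda=\sup r/(1-\gamma)$. Truncating a word after $N$ entries changes $V^\lambda$ by at most $\gamma^N\Lambda$. Changing each entry by at most $\tau$ changes it by at most $\tau\Lambda/(1-\gamma)$. So $\mathcal O$ contains an $\varepsilon$-net $\mathcal G$ with $\log|\mathcal G|\le C\log^2(1/\varepsilon)$.

The critic $[0,1]\cdot\mathcal G$ is star-shaped. Its backups lie in $\mathcal O$, so it is $\varepsilon$-complete. Each of its segments realizes at most $d+1$ patterns on $d$ points. Its pseudo-dimension $d$ therefore satisfies $2^d\le(d+1)|\mathcal G|$, which gives the bound. $\square$

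Fullness cannot be omitted from theorem B.1 when $n\ge2$. For $n$ uncoupled copies of the scalar problem in (a), sums of scalar critics need only $O(\log(1/\varepsilon))$ features.
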